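# Learning for a Target Population from Many Sources by Higher-order Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a parameter of an unlabeled target population from $g$ labeled sources of total size $n$, each with its own high-dimensional covariate shift. Zhan, Kim and Qiu (2025) obtained multiply robust root-$n$ inference for fixed $g$, with sparsity below about $n^{1/3}$ in all working models, correct or not. We propose a higher-order calibration estimator that lets $g$ grow and needs sparsity only of the correct models. For sources of equal size, it gives valid Wald inference if the density ratios are $s$-sparse with $s\log p=o(\sqrt{n/g})$, whatever the outcome regression. This is the condition that one source would need on its own. The same estimator is valid under a correct sparse outcome model, whatever the density ratios, and it is efficient when both are estimated consistently and the training fraction vanishes. We show that the minimax rate under sparse density ratios is $n^{-1/2}+\sqrt g\,s\log(p)/n$. Every linear combination of single-source estimators has worst-case error at least of order $gs\log(p)/n$.

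## 1 Introduction

Responses are often recorded at many hospitals or monitoring stations, but not in the population of interest. If the conditional law of the response is shared, the labeled samples can be reweighted toward the target. Each source has its own density ratio, so every added source brings both new data and a new high-dimensional nuisance parameter. We ask how many sources can be combined before root-$n$ inference fails.

The single-source problem is well understood. Tan (2020) and Ning et al. (2020) gave doubly robust intervals when both working models have sparse limits, and Xia and Qiu (2025) allowed several propensity models. Athey et al. (2018) need only a sparse outcome model, and Wang and Shah (2020) only a sparse propensity model. Liu et al. (2023) covered both cases with one estimator, under $s\log p=o(\sqrt n)$ for the correct model. Gu et al. (2026) extended the outcome-based result to black-box learners. With many sources, the pooled density ratio is a mixture with $gs$ parameters, which these sparse propensity models do not cover.

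For several sources, Han et al. (2021, 2023) aggregate site-specific estimators, and Guo et al. (2024) combine the sites' weights before estimating. The closest work is Zhan, Kim and Qiu (2025), henceforth ZKQ. Their Theorem 3 proves asymptotic linearity of a pooled calibration estimator for fixed $g$ if

$$\sqrt{s_1\vee s_3}\,(s_1\vee s_2\vee s_3)\log(\widetilde m)\log^{1/2}(p)\log^{1/2}(n)=o(n^{1/2}).\tag{1.1}$$

Here $\widetilde m$ counts the calibration functions. The quantities $s_1,s_2,s_3$ are the sparsities of the limits of the density ratio, outcome and pre-trained fits, including the misspecified ones.

This paper makes three contributions.

1. We extend that theorem to a growing number of sources and replace (1.1) by a condition on the correct model alone. If source $u$ has sample share $a_u$ and an $s_u$-sparse density ratio, the relevant sparsity is $s_w=\sum_u\sqrt{a_u}\,s_u$, rather than $\sum_us_u$. For equal sources, $s_w=\sqrt g\,s$.
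2. We prove a matching minimax lower bound for equal sources, including the logarithmic factor.
3. Theorem 4 of ZKQ shows that pooling has smaller variance than combining single-source estimators. We show that pooling also has a better rate. For example, when $g=\sqrt n$, our intervals are valid for $s\log p=o(n^{1/4})$. In the setting of our lower bound, no linear combination of single-source estimators is then uniformly root-$n$ consistent, even for $s=1$.

Several tools are borrowed. Balancing derivatives of fitted models follows Xia and Qiu (2025) and ZKQ. Higher-order orthogonality is due to Mackey et al. (2018), and Bonhomme et al. (2024) use it against incidental parameters. Calibrating the outcome fit against density ratio errors appears in Wang and Shah (2020), Kim et al. (2022) and Liu et al. (2023). Our sequential algorithm adapts defensive forecasting (Vovk et al., 2005); see also Gupta et al. (2022). The lower bounds use sparse mixtures, as in Cai and Guo (2017), and a correlation argument from statistical query theory (Feldman et al., 2017). Restrictions on the number of machines are familiar in analyses of averaged debiased lasso estimators (Lee et al., 2017).

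Section 2 gives the setting. Sections 3 and 4 construct the weights and the estimator. Section 5 states the results, and Section 6 discusses their limits. All proofs are in the Supplementary Material at the end.

## 2 Setting and Examples

We observe $n_0$ i.i.d. covariate vectors $X\in\mathbb R^p$ from the target population $\mathbb Q$. Independently, source $u=1,\dots,g$ supplies $n_u$ i.i.d. pairs $(X,Y)$ from $\mathbb F_u$. Put $n=\sum_{u\ge1}n_u$, $a_u=n_u/n$ and $\mathbb F=\sum_ua_u\mathbb F_u$. The distributions, $p$ and $g$ may depend on $n$.

Let $Z$ be a subvector of $X$. The parameter $\beta_0\in\mathbb R^q$, with $q$ fixed, solves

$$E_{\mathbb Q}\{S_a(Y,Z;\beta_0)+S_b(Z;\beta_0)\}=0 .$$

Define

$$r_u=\frac{d\mathbb F_{u,X}}{d\mathbb Q_X},\qquad r=\sum_ua_ur_u,\qquad w=\frac1r,\qquad \mu(x)=E\{S_a(Y,Z;\beta_0)\mid X=x\}.$$

**Condition 1.** The law of $Y$ given $X$ is the same in all populations, and each $r_u$ exists. For a known $c_0\in(0,1/2)$, we have $2c_0\le w\le1/(2c_0)$ and $n_0\ge c_0n$.

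Overlap is required only of the pooled sources. We write $\|\cdot\|_k$ and $\langle\cdot,\cdot\rangle$ for the norm of $L_k(\mathbb F)$ and the inner product of $L_2(\mathbb F)$. Thus $E_{\mathbb Q}f=\langle w,f\rangle$. Vector norms are written $|\cdot|_k$, and $\Pi_J$ is the projection onto an interval $J$.

**Motivating example.** For a generalized linear working model with inverse link $\ell$, take $S_a=YZ$ and $S_b=-\ell(Z^\top\beta)Z$. Suppose each hospital selects patients on a few covariates of its own, so that $r_u(x)=\exp(x^\top\gamma_u)$ with $\gamma_u$ being $s$-sparse. One hospital's data give an $\ell_1$ error of order $s(g\log p/n)^{1/2}$. The outcome regression is shared, however, so calibration can be enforced with the pooled accuracy $(\log p/n)^{1/2}$. Our bias is the product of these two quantities.

## 3 Higher-order Calibration Weighting

Fix $\tau=\tau_n\in(0,1/4]$. Split each sample $u=0,\dots,g$ into three training folds of size $\lfloor\tau n_u\rfloor$ and a fourth fold of the remaining size $n_u'$. With $m\ge1$ the number of outcome basis functions, put

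$$L=\log(npm),\qquad T=\lfloor\tau(n\wedge n_0)/4\rfloor,\qquad \omega=(L/T)^{1/2}.$$

### 3.1 Working models and calibration functions

Let $\mathcal G$ be a partition of the sources. For $G\in\mathcal G$, let $a_G=\sum_{u\in G}a_u$, $n_G=na_G$ and $r_G=\sum_{u\in G}a_ur_u/a_G$. The density ratio (DR) and outcome regression (OR) working models are

$$r_G(x)=\sum_{k=1}^vc_{Gk}\,h_{Gk}(x^\top\gamma_{Gk}),\qquad G\in\mathcal G,\tag{3.1}$$

$$\mu_j(x)=\sum_{k=1}^v\theta_{jk}H_{jk}(x^\top\xi_k,z)+\sum_{l=1}^m\theta_{j,v+l}\,b_l(x),\qquad j\le q.\tag{3.2}$$

The functions $h_{Gk},H_{jk},b_l$ are known, and $v$ is fixed. With singleton groups, (3.1) holds if each source has one correct model among its $v$ candidates. With fixed $g$ and one group, (3.1) and (3.2) are the two span conditions in Theorem 3 of ZKQ.

Compute $\hat\gamma_{Gk}$ from the first fold. From the first two folds, compute $\hat\xi_k$, $\hat\theta_j$ and an initial estimate $\hat\beta^{\rm ini}$, pooling the sources. Substitution in (3.2) gives $\hat\mu_j$. Let $\delta=|\hat\beta^{\rm ini}-\beta_0|_2$. If $S_a$ is free of $\beta$, as in the example, calibration needs no initial estimate and we set $\delta=0$.

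Let $\hat h_G(x)$ be the vector with entries $h_{Gk}(x^\top\hat\gamma_{Gk})$. On the second fold, let $\hat\Gamma_G$ be the target average of $\hat h_G\hat h_G^\top$. Let $\bar h_G$ be the average of the source means of $\hat h_G$ over $u\in G$, with weights $a_u/a_G$. Least-squares importance fitting (Kanamori et al., 2009) gives, with $+$ denoting the pseudoinverse,

$$\hat c_G=\hat\Gamma_G^{+}\bar h_G,\qquad \hat r=\sum_Ga_G\,\hat c_G^\top\hat h_G,\qquad \hat w=1/\Pi_{[c_0,1/c_0]}(\hat r).$$

Choose an order $K\ge1$, and let $\kappa\ge1$ be the derivative bound in Condition 3 below. An *atom* of degree $i\vee1$ is a function

$$\frac{h_{Gk}^{(i)}(x^\top\hat\gamma_{Gk})}{\kappa^{i+1}\,i!}\;x_{j_1}\cdots x_{j_i},\qquad 0\le i\le K.$$

The family $\mathcal D$ of calibration functions has two parts:

- the products $\hat w\prod_{l=1}^{k}(c_0\hat w\phi_l)$ of $1\le k\le K$ atoms $\phi_l$, whose degree is the sum of the degrees of the atoms;
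- the functions $b_l(x)$, $H_{jk}(x^\top\hat\xi_k,z)$ and $H'_{jk}(x^\top\hat\xi_k,z)x_i$, of degree one, where the prime denotes the derivative in the first argument.

Write $d(\phi)$ for the degree of $\phi$. At most $e^{CdL}$ members of $\mathcal D$ have degree $d$.

### 3.2 Sequential calibration

For $t=1,\dots,T$, draw a source with probabilities $a_u$ and let $(X_t,Y_t)$ be its next unused third-fold observation. Let $X_t^0$ be the $t$th third-fold target observation. If a source runs out, use the uncorrected fits throughout; this event will have vanishing probability.

Let $\operatorname{clip}$ denote projection onto $[-\omega^{-1/2},\omega^{-1/2}]$. At step $t$ we construct corrections $\zeta_t(x)=(\zeta_{t,0}(x),\dots,\zeta_{t,q}(x))$ and set

$$w_t=\hat w+\zeta_{t,0},\qquad \mu_{t,j}=\hat\mu_j+\zeta_{t,j}\quad(j\ge1).$$

The corrections take values in

$$J_0(x)=[c_0-\hat w(x),\,c_0^{-1}-\hat w(x)],\qquad J_j(x)=[-\omega^{-1/2},\omega^{-1/2}]\quad(j\ge1).$$

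With $R_{t,j}=\operatorname{clip}\{S_{aj}(Y_t,Z_t;\hat\beta^{\rm ini})-\hat\mu_j(X_t)\}$, the observed imbalances of a function $f$ are

$$I_{t,0}(f)=f(X_t^0)-w_t(X_t)f(X_t),\qquad I_{t,j}(f)=f(X_t)\{R_{t,j}-\zeta_{t,j}(X_t)\}.$$

We monitor two kinds of *tests* $\varphi(x,\zeta)$:

- $\pm\operatorname{clip}\{\phi(x)\}$ for $\phi\in\mathcal D$, of degree $d(\phi)$;
- $\pm\operatorname{clip}(\zeta_l/\sigma)$ for $0\le l\le q$ and $\sigma$ a power of two in $[\omega,1]$, of degree one.

The second kind calibrates the corrections against each other. Let $M_d$ be the number of tests of degree $d$. Give each such test the initial weights $W_{0,j}(\varphi)=(2^dM_dT)^{-1}$ for $j=0,\dots,q$, and put $\eta=c_0\omega/4$.

At step $t$, define $A_{t,j}(x,\zeta)=\eta\sum_\varphi W_{t-1,j}(\varphi)\varphi(x,\zeta)$. Let $\zeta_t(x)$ be the lexicographically smallest solution of

$$\zeta_j=\Pi_{J_j(x)}\{A_{t,j}(x,\zeta)^{1/3}\},\qquad j=0,\dots,q.\tag{3.3}$$

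Then, with $\varphi_t(x)=\varphi\{x,\zeta_t(x)\}$, update

$$W_{t,j}(\varphi)=W_{t-1,j}(\varphi)\{1+\eta I_{t,j}(\varphi_t)\}.\tag{3.4}$$

Brouwer's theorem guarantees a solution of (3.3). The system is piecewise cubic in $q+1$ unknowns, so the chosen solution is a semialgebraic, hence measurable, function of its coefficients. For fixed $K$, calibration takes polynomially many arithmetic operations and algebraic subproblems of fixed size.

## 4 Multi-source Inference

Let $\bar w$, $\bar\mu$ and $\bar\nu$ be the averages over $t$ of $w_t$, $\mu_t$ and $w_t\mu_t$. Define

$$\psi_1(\beta)=\bar w(X)S_a(Y,Z;\beta)-\bar\nu(X),\qquad \psi_2(\beta)=\bar\mu(X)+S_b(Z;\beta).$$

Let $\hat{\mathbb F}_u$ and $\hat{\mathbb Q}$ denote fourth-fold averages, and put $\hat{\mathbb F}=\sum_ua_u\hat{\mathbb F}_u$. The estimator $\hat\beta$ solves

$$\hat S(\beta):=\hat{\mathbb F}\psi_1(\beta)+\hat{\mathbb Q}\psi_2(\beta)=0.\tag{4.1}$$

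The weights $\bar w$ are positive, and $\bar w,\bar\mu,\bar\nu$ are free of $\beta$. Hence (4.1), like the equation of ZKQ, is a convex problem whenever $-S_a$ and $-S_b$ are gradients of convex losses.

Let $\hat C_u$ be the unbiased sample covariance of $\psi_1(\hat\beta)$ in the fourth fold of source $u$. Let $\hat C_0$ be that of $\psi_2(\hat\beta)$ in the fourth fold of the target sample. Put

$$\hat\Omega=n\sum_{u=1}^g\frac{a_u^2\hat C_u}{n_u'}+\frac{n\hat C_0}{n_0'},\qquad \hat V=\partial_\beta\hat S(\hat\beta),\qquad \hat\Sigma=\hat V^{-1}\hat\Omega\hat V^{-\top}.$$

The confidence interval for $\beta_{0,j}$ is $\hat\beta_j\pm z_{1-\alpha/2}(\hat\Sigma_{jj}/n)^{1/2}$.

## 5 Asymptotic Results

Below, $C_0$ is a fixed constant, and statements about fitted quantities are required with probability tending to one. Conditions 3 and 4 are alternatives.

**Condition 2.**

(i) $\|y^\top X\|_k\le C_0\sqrt k\,|y|_2$ for all $y\in\mathbb R^p$ and $k\ge1$.

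(ii) On a ball $\mathcal B$ of fixed radius around $\beta_0$, the functions $S_a$ and $S_b$ are twice continuously differentiable in $\beta$. They and their first two derivatives have an envelope with $L_{12}$ norm at most $C_0$.

(iii) $\max_j\|\hat\mu_j\|_{12}\le C_0$, and $\hat\beta^{\rm ini}\in\mathcal B$ if it is used.

(iv) $\log n=o(\tau\min_un_u)$ and $L=o(\tau n)$.

**Condition 3 (DR).** Model (3.1) holds with $|c_G|_1\le C_0$. For some $s_G\ge1$, put $\epsilon_G=\{s_GL/(\tau n_G)\}^{1/2}$ and $\rho_G=s_G^{1/2}\epsilon_G$.

(i) $\max_G\rho_G\to0$. For all $(G,k)$ with $c_{Gk}\ne0$,
$$|\hat\gamma_{Gk}-\gamma_{Gk}|_2\le C_0\epsilon_G,\qquad |\hat\gamma_{Gk}-\gamma_{Gk}|_1\le C_0\rho_G.$$

(ii) $\min_G\lambda_{\min}(E_{\mathbb Q}\hat h_G\hat h_G^\top)\ge1/C_0$.

(iii) $|h_{Gk}^{(i)}|\le\kappa^{i+1}i!$ for $0\le i\le K+1$, on an interval that contains all values of $x^\top\hat\gamma_{Gk}$ and, if $c_{Gk}\neq0$, of $x^\top\gamma_{Gk}$.

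(iv) Either (a) $K$ is fixed, and we set $\mathrm{Rem}_K=\max_G\epsilon_G^{K+1}$; or (b) $K=\lceil\log n\rceil$ and $|X|_\infty\le1$, and we set $\mathrm{Rem}_K=1/n$.

**Condition 4 (OR).** Model (3.2) holds with $|\theta_j|_0\le s_\mu$ and $|\theta_j|_2\le C_0$, where $s_\mu\ge1$. The fitted regressors have $L_4$ norm at most $C_0$. The first two derivatives of each $H_{jk}$ have an envelope with $L_8$ norm at most $C_0$. Moreover,

$$|\hat\theta_j-\theta_j|_1\le C_0(s_\mu\omega+\delta^2/\omega),$$

and, whenever $\theta_{jk}\ne0$, we have $|\hat\xi_k-\xi_k|_1\le C_0s_\mu\omega$ and $|\hat\xi_k-\xi_k|_2\le C_0s_\mu^{1/2}\omega$.

These are the usual lasso rates (Bühlmann and van de Geer, 2011, Chapter 6). The term $\delta^2/\omega$ allows for the use of $\hat\beta^{\rm ini}$ in the regression. Section S4 verifies the rates for exponential tilts and linear regressions. Misspecified fits need not be sparse and need not converge. Condition 3(ii) is the analogue of the eigenvalue condition of ZKQ.

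Define the effective sparsity

$$s_w=\sum_{G\in\mathcal G}\sqrt{a_G}\,s_G\ \le\ \Big(\sum_Gs_G^2\Big)^{1/2}.$$

For a function $f$, define

$$\operatorname{cost}(f)=\inf_{(c_\phi)}\Big\{\omega\sum_\phi d(\phi)|c_\phi|+\Big\|f-\sum_\phi c_\phi\phi\Big\|_4\Big\}.$$

The sums run over $\phi\in\mathcal D$ with $\|\phi\|_4\le C_1$, where $C_1$ is a sufficiently large constant. Let $\mathrm{Bias}$ be the conditional mean of $\hat S(\beta_0)$ given the training step.

**Theorem 1.** *Under Conditions 1 and 2, for each $j\le q$,*

$$\mathrm{Bias}_j=O_p\big[\min\{\operatorname{cost}(w-\hat w),\operatorname{cost}(\mu_j-\hat\mu_j)\}+\omega^2+\delta^2\big],$$

*and $\|\bar w-w\|_2^2=O_p\{\operatorname{cost}(w-\hat w)+\omega^2\}$. Moreover:*

- *under Condition 3, $\operatorname{cost}(w-\hat w)=O_p(s_w\omega^2+\mathrm{Rem}_K)$;*
- *under Condition 4, $\operatorname{cost}(\mu_j-\hat\mu_j)=O_p(s_\mu\omega^2+\delta^2)$.*

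The first part uses no working model. It is the basis of our main result. Let

$$V=E_{\mathbb F}\{\bar w\,\partial_\beta S_a(\beta_0)\}+E_{\mathbb Q}\partial_\beta S_b(\beta_0),\qquad V_0=E_{\mathbb Q}\partial_\beta(S_a+S_b)(\beta_0).$$

**Theorem 2.** *Suppose Conditions 1 and 2 hold, $\delta=o_p(n^{-1/4})$, $\|V^{-1}\|=O_p(1)$, and $E_{\mathbb F}\operatorname{Var}\{S_a(\beta_0)\mid X\}\succeq C_0^{-1}I_q$. Suppose that at least one of the following holds:*

- *(DR) Condition 3, with $s_wL=o(\tau\sqrt n)$ and $\mathrm{Rem}_K=o(n^{-1/2})$;*
- *(OR) Condition 4, with $s_\mu L=o(\tau\sqrt n)$.*

*Let $d_n\to0$ with $\sqrt n\,d_n\to\infty$. With probability tending to one, (4.1) has exactly one root $\hat\beta$ within distance $d_n$ of $\beta_0$. It satisfies*

$$\sqrt n(\hat\beta-\beta_0)=-V^{-1}\sqrt n\,\{(\hat{\mathbb F}-\mathbb F)\psi_1(\beta_0)+(\hat{\mathbb Q}-\mathbb Q)\psi_2(\beta_0)\}+o_p(1)$$

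*and*

$$\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,I_q).$$

*If in addition $\tau\to0$ and $\|\hat w-w\|_4+\max_j\|\hat\mu_j-\mu_j\|_4=o_p(1)$, then*

$$\hat\Sigma=V_0^{-1}\Big[E_{\mathbb F}\{w^2\operatorname{Var}(S_a\mid X)\}+\frac n{n_0}\operatorname{Var}_{\mathbb Q}(\mu+S_b)\Big]V_0^{-\top}+o_p(1),\tag{5.1}$$

*where the scores are evaluated at $\beta_0$.*

The root in Theorem 2 is the one nearest to any consistent initial estimate, and it is the only root in the convex case. The assumption on $V$ reduces to boundedness of $V_0^{-1}$ in case (DR), and also whenever $S_a$ is free of $\beta$. Section S3 explains how to obtain $\delta=o_p(n^{-1/4})$.

The matrix in (5.1) has the form of the two-sample efficiency bound (Chen et al., 2008). After rescaling by $n_0/n$, it is the covariance that ZKQ obtain when both models are correct. Rate conditions that hold for fixed $\tau$ also hold if $\tau\to0$ slowly enough.

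For fixed $\tau$, singleton groups, equal sizes and common sparsity $s$, the rate requirements in (DR) specialize as follows.

| Number of sources | Order | Sparsity condition |
|---|---|---|
| $g$ fixed | $K=1$ | $sL=o(\sqrt n)$, in place of (1.1) |
| $g\le n^{1-2/(K+1)}$ | $K$ fixed | $sL=o(\sqrt{n/g})$ |
| any $g$, bounded covariates, analytic links | $K=\lceil\log n\rceil$ | $sL=o(\sqrt{n/g})$ |

For the second row, note that $\epsilon_G^2=o\{(n/g)^{-1/2}\}$, so $\mathrm{Rem}_K=o(n^{-1/2})$. For $g=1$ and one working model of each type, the first row is the condition of Liu et al. (2023).

We next show that these conditions are sharp. Take $\beta_0=E_{\mathbb Q}Y$, $n_u=n/g$ and $n_0=n$. Let $c_0$ be a small constant and $C_0$ a large one. Consider the laws that satisfy Conditions 1 and 2(i), have first covariate equal to one, and satisfy

$$|X|_\infty\le1,\qquad E_{\mathbb Q}XX^\top\succeq C_0^{-1}I_p,\qquad \max_u\|Y\|_{\psi_2(\mathbb F_u)}\le C_0,$$

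where the last norm is the sub-Gaussian norm. Define two subclasses:

- $\mathcal M_w$: each $r_u(x)=\exp(x^\top\gamma_u)$, where $|\gamma_u|_1\le C_0$ and $\gamma_u$ has at most $s$ nonzero slopes;
- $\mathcal M_\mu$: $\mu(x)=x^\top\theta$, where $|\theta|_0\le s_\mu$ and $|\theta|_2\le C_0$.

Let $\mathcal R(\mathcal M)$ be the infimum of all $x$ for which some estimator satisfies $\sup_{\mathcal M}P(|\tilde\beta-\beta_0|>x)\le0.1$.

**Theorem 3.** *Suppose $s,s_\mu\ge1$, $s^2\log p=o(n/g)$, $s_\mu^2\log p=o(n)$, and $p\ge n^\iota\vee(gs+s_\mu)^{2+\iota}$ for a fixed $\iota>0$. Then*

$$\mathcal R(\mathcal M_w)\asymp\frac1{\sqrt n}+\frac{\sqrt g\,s\log p}{n},\qquad \mathcal R(\mathcal M_\mu)\asymp\frac1{\sqrt n}+\frac{s_\mu\log p}{n}.$$

*One version of (4.1) attains both rates without knowing the class, $s$ or $s_\mu$.*

In this range, root-$n$ estimation over $\mathcal M_w$ is therefore possible exactly when $s\log p=O(\sqrt{n/g})$. The second rate is the familiar single-source rate, and it is unaffected by $g$.

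Call an estimator *additive* if it has the form $\sum_uT_u$, where $T_u$ is any function of the $u$th source sample and the target sample. This class includes all linear combinations considered in Theorem 4 of ZKQ.

**Theorem 4.** *Under the assumptions of Theorem 3, there is $c>0$ such that, for all large $n$, every additive estimator satisfies*

$$\sup_{\mathcal M_w}P\Big(|\tilde\beta-\beta_0|>c\,\frac{gs\log p}{n}\Big)>0.1 .$$

Pooling thus reduces the nuisance term by a factor $\sqrt g$, and by Theorem 3 no larger reduction is possible.

## 6 Discussion

Root-$n$ inference survives a growing number of source-specific covariate shifts, provided that each source meets its own square-root sparsity condition. The gain comes from calibrating one shared outcome regression against the errors of all density ratio fits.

The method has costs relative to ZKQ. It splits the sample, adds a constant offset to the weighted equation, and uses two derivatives of the score in $\beta$ with twelfth moments. Its size grows quickly with $K$, and it is quasi-polynomial when $K=\lceil\log n\rceil$. We have not studied its finite-sample performance.

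Our lower bounds concern sources of equal size. With very unequal sources, it may be better to downweight some of them. We also do not determine the exact rate when both working models are known to be correct.

## Supplementary Material

Constants $C$ do not depend on $n$, $p$ or $g$. They depend on $K$ only when $K$ is fixed.

### S1 The calibration lemma

The number of draws from source $u$ is binomial with mean at most $\tau n_u/4$. By Chernoff's bound, it exceeds $\tau n_u$ with probability at most $e^{-\tau n_u/2}$. Condition 2(iv) and a union bound show that no source runs out, with probability tending to one. We may therefore analyze the algorithm with unlimited supplies. The triples $(X_t,Y_t,X_t^0)$ are then i.i.d. from $\mathbb F\otimes\mathbb Q_X$.

Condition on the first two folds, assume the event in Condition 2(iii), and take $n$ large enough that $\omega\le1$. Write $E_{t-1}$ for expectation given the first $t-1$ steps. Define

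$$\Delta_0=w-\hat w,\qquad \Delta_j(x)=E(R_{t,j}\mid X_t=x)\quad(j\ge1).$$

Then $\Delta_j(x)\in J_j(x)$ and $\|\Delta_j\|_4\le C$. For any bounded $f_t$ determined before step $t$,

$$E_{t-1}I_{t,j}(f_t)=\langle f_t,\Delta_j-\zeta_{t,j}\rangle .$$

For a sequence $f=(f_t)$, possibly constant in $t$, write

$$\|f\|_*^4=\frac1T\sum_tE\|f_t\|_4^4,\qquad \mathcal I_j(f)=\frac1T\sum_t\langle f_t,\Delta_j-\zeta_{t,j}\rangle .$$

**Lemma 1.** *For $0\le j,l\le q$ and any fixed $f\in L_4(\mathbb F)$,*

$$\|\zeta_j\|_*\le\|\Delta_j\|_4+2\omega,\tag{S.1}$$

$$E|\mathcal I_j(f)|\le C\operatorname{cost}(f),\tag{S.2}$$

$$E|\mathcal I_j(\zeta_l)|\le C\omega(\|\Delta_l\|_4+\omega).\tag{S.3}$$

*Proof. Step 1: the corrections are small.* The clipping and the choice of $\eta$ give $|\eta I_{t,j}(\varphi_t)|\le1/2$. Hence all weights in (3.4) are positive. Their total $W_{t,j}=\sum_\varphi W_{t,j}(\varphi)$ satisfies $W_{0,j}\le1/T$. With $A_{t,j}$ evaluated at $\zeta_t(x)$, linearity of $I_{t,j}$ gives

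$$E_{t-1}(W_{t,j}-W_{t-1,j})=\langle A_{t,j},\Delta_j-\zeta_{t,j}\rangle .$$

If $A_{t,j}>\zeta_{t,j}^3$ at $x$, then (3.3) makes $\zeta_{t,j}(x)$ the upper endpoint of $J_j(x)$. If $A_{t,j}<\zeta_{t,j}^3$, it is the lower endpoint. Since $\Delta_j(x)\in J_j(x)$, we have pointwise

$$A_{t,j}(\Delta_j-\zeta_{t,j})\le\zeta_{t,j}^3(\Delta_j-\zeta_{t,j})\le\tfrac14(\Delta_j^4-\zeta_{t,j}^4).$$

The last step uses convexity of $y^4$. Summing over $t$ gives

$$0\le EW_{T,j}\le\frac1T+\frac T4\big(\|\Delta_j\|_4^4-\|\zeta_j\|_*^4\big).$$

This proves (S.1), because $T^{-1/2}\le\omega$. It also shows that $EW_{T,j}\le CT$ and $\|\Delta_j-\zeta_j\|_*\le C$.

*Step 2: every test is balanced.* Fix a test $\varphi$ of degree $d$ with $\|\varphi\|_*\le C$. Put

$$v_t=E_{t-1}I_{t,j}(\varphi_t)^2,\qquad \Lambda=\eta T\,\mathcal I_j(\varphi)-2\eta^2\sum_tv_t.$$

For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Therefore

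$$E_{t-1}\{1+\eta I_{t,j}(\varphi_t)\}^{-1}\le\exp\{-\eta\langle\varphi_t,\Delta_j-\zeta_{t,j}\rangle+2\eta^2v_t\}.$$

Iterating gives $E\{e^\Lambda W_{0,j}(\varphi)/W_{T,j}(\varphi)\}\le1$. By Cauchy–Schwarz and Step 1,

$$Ee^{\Lambda/2}\le\{EW_{T,j}/W_{0,j}(\varphi)\}^{1/2}\le e^{CdL}.$$

Jensen's inequality now gives $E\Lambda^+\le CdL$.

For $j=0$ we have $v_t\le C\|\varphi_t\|_2^2$. For $j\ge1$ we have $v_t\le\|\varphi_t\|_4^2(\|R_{t,j}\|_4+\|\zeta_{t,j}\|_4)^2$. In both cases, Cauchy–Schwarz and (S.1) give $T^{-1}\sum_tEv_t\le C$. Applying these bounds to both $\varphi$ and $-\varphi$,

$$E|\mathcal I_j(\varphi)|\le\frac{CdL}{\eta T}+C\eta\le Cd\,\omega .$$

*Step 3: removing the clipping.* For all real $y$,

$$|y-\operatorname{clip}(y)|\le\omega|y|^3.\tag{S.4}$$

Suppose $\varphi_t=\operatorname{clip}(f_t/\sigma)$ is a test of degree $d$ and $\|f\|_*\le C\sigma$. By (S.4) and Hölder's inequality,

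$$E|\mathcal I_j(f-\sigma\varphi)|\le\omega\sigma^{-2}\|f\|_*^3\,\|\Delta_j-\zeta_j\|_*\le C\omega\sigma.$$

Together with Step 2, this gives $E|\mathcal I_j(f)|\le Cd\,\omega\sigma$.

Taking $\sigma=1$, we get $E|\mathcal I_j(\phi)|\le Cd(\phi)\omega$ for every $\phi$ in the definition of the cost. Any remainder $f'$ satisfies $E|\mathcal I_j(f')|\le C\|f'\|_4$. Linearity proves (S.2).

For (S.3), take the smallest power of two $\sigma$ that is at least $\min(1,\|\Delta_l\|_4+\omega)$. Then $\sigma\in[\omega,1]$, $\sigma\le2(\|\Delta_l\|_4+\omega)$, and $\|\zeta_l\|_*\le C\sigma$ by (S.1). ∎

### S2 Proof of Theorem 1

**The bias bound.** Since $E_{\mathbb Q}S_b(\beta_0)=-E_{\mathbb Q}\mu$,

$$\mathrm{Bias}_j=\frac1T\sum_t\langle w_t-w,\ \mu_j-\mu_{t,j}\rangle .\tag{S.5}$$

Put $e_j=\mu_j-\hat\mu_j-\Delta_j$. Condition 2 and (S.4) give $\|e_j\|_4\le C(\delta+\omega)$. The definition of the cost gives $\omega\|f\|_4\le C\operatorname{cost}(f)$ for every $f$.

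First write (S.5) as $\mathrm{Bias}_j=-\mathcal I_0(\mu_j-\hat\mu_j)+\mathcal I_0(\zeta_j)$. By Lemma 1,

$$E|\mathrm{Bias}_j|\le C\{\operatorname{cost}(\mu_j-\hat\mu_j)+\omega\delta+\omega^2\}.$$

Next let $\mathcal E=\operatorname{cost}(\Delta_0)+\omega^2$. Lemma 1 gives $E|\mathcal I_j(\Delta_0-\zeta_0)|\le C\mathcal E$ for $0\le j\le q$. For $j=0$ this reads

$$\frac1T\sum_tE\|w_t-w\|_2^2\le C\mathcal E,$$

which implies the claim about $\bar w$. For $j\ge1$, write (S.5) as

$$\mathrm{Bias}_j=-\mathcal I_j(\Delta_0-\zeta_0)+\langle\bar w-w,e_j\rangle.$$

Then $E|\mathrm{Bias}_j|\le C\{\mathcal E+\mathcal E^{1/2}(\delta+\omega)\}\le C(\mathcal E+\delta^2)$. Markov's inequality proves the first part.

**The cost under Condition 3.** Given the first fold, $\bar h_G-\hat\Gamma_Gc_G$ has mean $E_{\mathbb Q}\{\hat h_G(r_G-c_G^\top\hat h_G)\}$. This is $O(\epsilon_G)$ by Conditions 2(i) and 3. The entries of $\hat h_G$ are bounded by $\kappa$. By Hoeffding's inequality and a union bound, all entries of $\bar h_G$ and $\hat\Gamma_G$ are within $C\{L/(\tau n_G)\}^{1/2}$ of their means, with probability tending to one. Condition 3(ii) then gives

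$$|\hat c_G-c_G|_1\le C\epsilon_G\quad\text{for all }G.$$

Put $D_{Gk}=\gamma_{Gk}-\hat\gamma_{Gk}$ if $c_{Gk}\ne0$, and $D_{Gk}=0$ otherwise. Taylor's theorem gives $r-\hat r=P+P'$, where

$$P=\sum_Ga_G\Big\{(c_G-\hat c_G)^\top\hat h_G+\sum_kc_{Gk}\sum_{i=1}^K\frac{h_{Gk}^{(i)}(x^\top\hat\gamma_{Gk})}{i!}(x^\top D_{Gk})^i\Big\},$$

$$|P'|\le\sum_Ga_G\sum_k|c_{Gk}|\,\kappa^{K+2}\,|x^\top D_{Gk}|^{K+1}.$$

The coefficients of $(x^\top D)^i$ in the monomials $x_{j_1}\cdots x_{j_i}$ have absolute sum $|D|_1^i$. Hence $P=\sum_\phi c_\phi\phi$ is a combination of atoms with

$$\sum_\phi2^{d(\phi)}|c_\phi|\le C\sum_Ga_G\Big\{\epsilon_G+\sum_{i\ge1}(C\rho_G)^i\Big\}\le C\bar\rho,\tag{S.6}$$

where $\bar\rho=\sum_Ga_G\rho_G=s_w\{L/(\tau n)\}^{1/2}\le s_w\omega$ and $\bar\rho\to0$.

Define $f=\hat w\sum_{k=1}^K(-\hat wP)^k$. It is a combination of members of $\mathcal D$. Their $L_4$ norms are bounded, by Hölder's inequality in case (a) and because all atoms are bounded by one in case (b). The weighted coefficient sum in (S.6) is submultiplicative, and $d\le2^d$. So the coefficients of $f$ satisfy

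$$\sum_\phi d(\phi)|c_\phi|\le\sum_{k\ge1}(C\bar\rho/c_0)^k\le C\bar\rho.$$

We claim that, pointwise,

$$|w-\hat w-f|\le C|P'|+C(2|P|/c_0)^{K+1}.\tag{S.7}$$

There are three cases.

- Suppose $|P|\le c_0/2$ and $|P'|\le c_0/2$. Then $\hat w=1/\hat r$ and $\hat r+P\ge c_0$. The geometric sum gives $(\hat r+P)^{-1}-\hat w-f=(-\hat wP)^{K+1}/(\hat r+P)$. Also $|w-(\hat r+P)^{-1}|\le|P'|/c_0^2$.
- Suppose $|P|\le c_0/2<|P'|$. Then $|\hat wP|\le1/2$, so the left side of (S.7) is at most $C\le C'|P'|$.
- Suppose $y=2|P|/c_0>1$. Then $|\hat wP|\le y/2$, so the left side is at most $Cy^{K}\le Cy^{K+1}$.

In case (a), Minkowski's inequality and Condition 2(i) give $\|P'\|_4\le C\max_G\epsilon_G^{K+1}$ and $\|P\|_{4(K+1)}\le C\max_G\epsilon_G$. In case (b), the right side of (S.7) is at most $C(C\max_G\rho_G)^{K+1}\le C/n$ for large $n$. In both cases,

$$\operatorname{cost}(w-\hat w)\le C(\omega\bar\rho+\mathrm{Rem}_K)\le C(s_w\omega^2+\mathrm{Rem}_K).$$

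**The cost under Condition 4.** Expand each $H_{jk}$ to first order at $\hat\xi_k$. Then $\mu_j-\hat\mu_j$ is a combination of degree-one members of $\mathcal D$ plus a remainder. The coefficients have absolute sum at most

$$|\theta_j-\hat\theta_j|_1+\sum_{k\le v}|\theta_{jk}|\,|\xi_k-\hat\xi_k|_1\le C(s_\mu\omega+\delta^2/\omega).$$

The remainder has $L_4$ norm at most $C\sum_{k\le v}|\theta_{jk}|\,\|X^\top(\xi_k-\hat\xi_k)\|_{16}^2\le Cs_\mu\omega^2$. This proves the last claim. ∎

### S3 Proof of Theorem 2

We have $\omega^2\asymp L/(\tau n)$ and $s_w,s_\mu\ge1$. Under either (DR) or (OR), Theorem 1 therefore gives $\mathrm{Bias}=o_p(n^{-1/2})$. By (S.1), Minkowski's inequality and Condition 2, both $\psi_1(\beta_0)$ and $\psi_2(\beta_0)$ have $L_4$ norms that are $O_p(1)$.

**Normal approximation.** Condition on the training step. The vector $U=\sqrt n\{\hat S(\beta_0)-\mathrm{Bias}\}$ is a sum of independent centered terms, with covariance

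$$\Omega=n\sum_u\frac{a_u^2}{n_u'}\operatorname{Var}_{\mathbb F_u}\psi_1(\beta_0)+\frac n{n_0'}\operatorname{Var}_{\mathbb Q}\psi_2(\beta_0).$$

Since $a_u\le na_u^2/n_u'\le4a_u$, we have $\|\Omega\|=O_p(1)$ and

$$\Omega\succeq E_{\mathbb F}\{\bar w^2\operatorname{Var}(S_a\mid X)\}\succeq c_0^2C_0^{-1}I_q.$$

The fourth moments of the terms sum to at most $Cn^{-1}(E_{\mathbb F}|\psi_1|_2^4+E_{\mathbb Q}|\psi_2|_2^4)=o_p(1)$. By Lyapunov's theorem, the conditional law of $\Omega^{-1/2}U$ converges to $\mathcal N(0,I_q)$ in probability.

**The root.** We have $\hat S(\beta_0)=O_p(n^{-1/2})$. Chebyshev's inequality gives $\partial_\beta\hat S(\beta_0)-V=O_p(n^{-1/2})$. The second derivatives of $\hat S$ are $O_p(1)$ uniformly on $\mathcal B$.

Hence, with probability tending to one, $\beta\mapsto\beta-V^{-1}\hat S(\beta)$ maps the ball of radius $d_n$ around $\beta_0$ into itself and has Lipschitz constant at most $1/2$. Its unique fixed point satisfies $\hat\beta-\beta_0=O_p(n^{-1/2})$. Taylor expansion gives

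$$\sqrt n(\hat\beta-\beta_0)=-V^{-1}U+o_p(1),\qquad \hat V-V=o_p(1).$$

**The variance.** With $\beta_0$ in place of $\hat\beta$, the matrix $\hat\Omega$ is conditionally unbiased for $\Omega$. Each entry has conditional variance at most

$$C\sum_u\frac{a_u^2}{n_u}E_{\mathbb F_u}|\psi_1|_2^4+\frac Cn E_{\mathbb Q}|\psi_2|_2^4=O_p(1/n).$$

By Condition 2(ii) and Cauchy–Schwarz, substituting $\hat\beta$ changes $\hat\Omega$ by $O_p(n^{-1/2})$. Thus $\hat\Sigma-\Sigma=o_p(1)$, where $\Sigma=V^{-1}\Omega V^{-\top}$. The matrices $\Sigma$ and $\Sigma^{-1}$ are both $O_p(1)$. The matrix $\Sigma^{-1/2}V^{-1}\Omega^{1/2}$ is orthogonal and is determined by the training step. The normal limit follows.

**Efficiency.** If both fits are consistent in $L_4$, then $\|\Delta_j\|_4=o_p(1)$ for all $j$. By (S.1), the averages over $t$ of $\|w_t-w\|_4$ and $\|\mu_{t,j}-\mu_j\|_4$ are $o_p(1)$. Now

$$\psi_1(\beta_0)-w(S_a-\mu)=\frac1T\sum_t\{(w_t-w)(S_a-\mu)+w_t(\mu-\mu_t)\},$$

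which is $o_p(1)$ in $L_2$ by Hölder's inequality. Likewise $\psi_2(\beta_0)-(\mu+S_b)$ is $o_p(1)$ in $L_2$, and $V-V_0=o_p(1)$. The function $w(S_a-\mu)$ has mean zero in every source. Finally, $n_u'/n_u\to1$ uniformly when $\tau\to0$. This proves (5.1). ∎

**The initial estimator.** When $S_a$ depends on $\beta$, one can first run the procedure on separate training folds of size proportional to $\tau$, keeping only the coordinate $j=0$. This run needs neither $\hat\beta^{\rm ini}$ nor $\hat\theta$. Its weights satisfy $\langle\bar w-w,\mu_j\rangle=o_p(n^{-1/4})$. Under (DR), this follows from the bound on $\|\bar w-w\|_2$. Under (OR), it follows from (S.2), since $\operatorname{cost}(\mu_j)\le C(s_\mu^{1/2}\omega+s_\mu\omega^2)$.

The weighted equation without offset, evaluated on a further such fold, is thus $o_p(n^{-1/4})$ at $\beta_0$. If its Jacobian has bounded inverse, the contraction argument above gives a root with $\delta=o_p(n^{-1/4})$. In the convex case this root is unique.

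### S4 Proof of Theorem 3

**Upper bound.** Take singleton groups, one link $h=\exp$, $K=\lceil\log n\rceil$, $\tau=1/4$, and $b_l(x)=x_l$, with no pre-trained model. Here $L\asymp\log p$. Using first-fold averages, let $\hat\gamma_u$ minimize

$$\hat{\mathbb Q}\,e^{X^\top\gamma}-\hat{\mathbb F}_uX^\top\gamma+C(gL/n)^{1/2}|\gamma|_1\quad\text{over }|\gamma|_1\le C_0.$$

Let $\hat\theta$ minimize $\hat{\mathbb F}(Y-X^\top\theta)^2+C(L/n)^{1/2}|\theta|_1$ over $|\theta|_2\le C_0$. The constraints ensure Conditions 2(iii), 3(ii) and 3(iii), with larger constants if necessary.

Consider either problem when its model is correct, and call its penalty level $\lambda$. The gradient of the loss at the truth has mean zero. By sub-Gaussian concentration, its maximum norm is at most $\lambda/2$, simultaneously for all sources, with probability tending to one. On the constraint set, the Hessian dominates a constant multiple of a sample second-moment matrix $\hat M$ of $X$. This matrix is entrywise within $C(L/n)^{1/2}$ of a matrix whose eigenvalues are bounded below.

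Let $D$ be the estimation error and $A$ the true support. The basic inequality gives

$$c\,D^\top\hat MD\le\tfrac32\lambda|D_A|_1-\tfrac12\lambda|D_{A^c}|_1.$$

Hence $|D|_1\le4|A|^{1/2}|D|_2$. Since $|A|(L/n)^{1/2}\to0$, it follows that $D^\top\hat MD\ge c|D|_2^2$. Therefore $|D|_2\le C|A|^{1/2}\lambda$ and $|D|_1\le C|A|\lambda$.

This verifies Condition 3 on $\mathcal M_w$, with $s_w=\sqrt g\,s$, and Condition 4 on $\mathcal M_\mu$. With $S_a=Y$ and $S_b=-\beta$, we have

$$\hat\beta-\beta_0=\hat S(\beta_0)=\mathrm{Bias}+O_p(n^{-1/2}).$$

Theorem 1 gives the stated rates along every sequence of laws in either class, and hence uniformly.

**Lower bound.** Under $\mathbb Q$, let the non-intercept covariates be independent fair signs. The term $n^{-1/2}$ follows by comparing $Y\sim\mathcal N(0,1)$ with $Y\sim\mathcal N(cn^{-1/2},1)$, with $Y$ independent of $X$ and no covariate shift.

For the other terms, form $k$ disjoint blocks of $N=\lfloor(p-1)/k\rfloor$ non-intercept coordinates. Choose one coordinate $\nu_l$ uniformly from each block $l$, independently across blocks. Assign to source $u$ a fixed set $A_u$ of $d$ blocks. Take $\alpha,\lambda>0$ with $d\alpha\le1/4$ and $k\lambda^2\le1/16$. Define $P_\nu$ by

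$$r_u(x)=\prod_{l\in A_u}(1+\alpha x_{\nu_l}),\qquad Y=\lambda\sum_{l=1}^kX_{\nu_l}+\varepsilon,$$

where $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$.

Because the covariates are signs, $r_u$ is an exponential tilt with $d$ nonzero slopes. Its coefficient vector has $\ell_1$ norm $-d\log(1-\alpha)\le1$. The regression is linear and $k$-sparse, and the remaining class restrictions hold. Under $P_\nu$ we have $\beta_0=0$.

The marginal density $F$ of $Y$ in a source depends on neither $u$ nor $\nu$. Let $P_*$ have no covariate shift, with $Y\sim F$ independent of $X$. Then $P_*$ belongs to both classes and has $\beta_0=d\alpha\lambda$. The target sample has the same law under $P_*$ and every $P_\nu$.

Let $\ell_{u,\nu}$ be the likelihood ratio of $P_\nu$ to $P_*$ for one observation from source $u$. For two choices $\nu,\nu'$, put $J=\{l:\nu_l=\nu_l'\}$ and $\Gamma_u=E_*(\ell_{u,\nu}\ell_{u,\nu'})$.

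**Lemma 2.** $1\le\Gamma_u\le\exp(\alpha^2|J\cap A_u|+9\lambda^2|J|)$.

*Proof.* Let $X_J=(X_{\nu_l})_{l\in J}$. Under $P_*$ and given $(X_J,Y)$, the two ratios depend on disjoint sets of independent coordinates. Their conditional means both equal the likelihood ratio of $(X_J,Y)$, which is

$$\ell_J=r_{u,J}(X_J)\,F(Y\mid X_J)/F(Y).$$

Here $r_{u,J}$ is the product over $l\in J\cap A_u$, and $F(\cdot\mid x)$ is the conditional density in source $u$. Hence $\Gamma_u=E_*\ell_J^2\ge1$, with equality if $J$ is empty.

Let $x'$ have the law of $X_J$ in source $u$, so that $F(y)=E_{x'}F(y\mid x')$. The density $F(\cdot\mid x)$ is $\mathcal N(\lambda\sum_Jx_l,1)$ convolved with a law free of $x$. By Jensen's inequality and data processing for the $\chi^2$ divergence,

$$\int\frac{F(y\mid x)^2}{F(y)}dy\le E_{x'}\int\frac{F(y\mid x)^2}{F(y\mid x')}dy\le E_{x'}e^{\lambda^2B^2},\qquad B=\sum_{l\in J}(x_l-x_l').$$

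It follows that $\Gamma_u\le(1+\alpha^2)^{|J\cap A_u|}Ee^{\lambda^2B^2}$, where $x$ now has the product law proportional to $r_{u,J}^2\,d\mathbb Q$.

For $l\in J\cap A_u$, the means of $x_l$ and $x'_l$ are $2\alpha/(1+\alpha^2)$ and $\alpha$. All other means are zero. So $|EB|\le d\alpha\le1/4$. By Hoeffding's lemma, $B-EB$ is sub-Gaussian with variance proxy $2|J|$. For $|J|\ge1$, since $8\lambda^2|J|\le1/2$,

$$Ee^{\lambda^2B^2}\le e^{\lambda^2/8}(1-8\lambda^2|J|)^{-1/2}\le e^{9\lambda^2|J|}.\qquad∎$$

Put $y_0=\iota(4+2\iota)^{-1}\log p$. The assumption on $p$ gives

$$(gs+s_\mu)^2e^{y_0}/p\to0.\tag{S.8}$$

For independent $\nu,\nu'$, the size $|J|$ is binomial with parameters $k$ and $1/N$. Thus, for $k\le gs+s_\mu$,

$$Ee^{y_0|J|}-1\le\exp(ke^{y_0}/N)-1\le Ck^2e^{y_0}/p\to0.\tag{S.9}$$

We make two choices of the parameters.

- For $\mathcal M_w$, take $k=gs$, $d=s$ and disjoint sets $A_u$. Set $\alpha^2=gy_0/(10n)$ and $\lambda^2=y_0/(10n)$.
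- For $\mathcal M_\mu$, take $k=d=s_\mu$, with every $A_u$ containing all blocks. Set $\alpha^2=\lambda^2=y_0/(10n)$.

In both cases $d\alpha\to0$ and $k\lambda^2\to0$. Lemma 2 gives $\prod_u\Gamma_u^{n/g}\le e^{y_0|J|}$. By (S.9), the $\chi^2$ divergence of the mixture $E_\nu P_\nu$ from $P_*$ tends to zero.

Every estimator therefore has error at least $d\alpha\lambda/2$, with probability at least $1/2-o(1)$, under $P_*$ or some $P_\nu$. The separation $d\alpha\lambda$ equals $\sqrt g\,sy_0/(10n)$ in the first case and $s_\mu y_0/(10n)$ in the second. ∎

### S5 Proof of Theorem 4

Use the construction in Section S4 with $k=d=s$, every $A_u$ containing all blocks, and $\alpha^2=\lambda^2=gy_0/(10n)$. All these laws lie in $\mathcal M_w$ for large $n$. The separation is $\Delta=gsy_0/(10n)$.

Let $\mathcal L_{u,\nu}$ be the likelihood ratio of the whole sample from source $u$. By Lemma 2, (S.8) and (S.9), the quantity $\chi=E_{\nu,\nu'}\Gamma_u^{n/g}-1$ satisfies $g^2\chi\to0$.

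Put $\vartheta=\pi/\Delta$. Condition on the target sample and on any auxiliary randomization, and let $f_u=e^{\mathrm i\vartheta T_u}$. Choose complex numbers $\sigma_\nu$ of modulus one that make $\sigma_\nu E_*\{(\mathcal L_{u,\nu}-1)f_u\}$ nonnegative. By Cauchy–Schwarz,

$$E_\nu\big|E_*\{(\mathcal L_{u,\nu}-1)f_u\}\big|=E_*\big[f_u\,E_\nu\{\sigma_\nu(\mathcal L_{u,\nu}-1)\}\big]\le\big[E_{\nu,\nu'}\{\sigma_\nu\bar\sigma_{\nu'}(\Gamma_u^{n/g}-1)\}\big]^{1/2}\le\chi^{1/2}.$$

The last step uses $\Gamma_u\ge1$.

Under each law, the conditional characteristic function of $\tilde\beta=\sum_uT_u$ is a product of $g$ factors of modulus at most one. Telescoping the product and removing the conditioning gives

$$\big|E_\nu E_{P_\nu}e^{\mathrm i\vartheta\tilde\beta}-E_*e^{\mathrm i\vartheta\tilde\beta}\big|\le g\chi^{1/2}\to0.$$

Suppose that $P(|\tilde\beta-\beta_0|>x)\le0.1$ under all these laws. Then each characteristic function at $\vartheta$ is within $\vartheta x+0.2$ of $e^{\mathrm i\vartheta\beta_0}$. This value is $1$ under $P_\nu$ and $-1$ under $P_*$. Hence $2\le2\vartheta x+0.4+o(1)$, which forces $x>\Delta/4$ for large $n$. ∎
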